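# The safety fragment of CTL has no finite basis of regular safety-preserving modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Computation Tree Logic* (CTL) and its extension CTL\* are the standard logics of branching time. In linear time, safety has a simple syntax: every LTL-definable safety language can be built from literals using conjunction, disjunction, *tomorrow* and *release*. We determine how far this theorem extends to finitely branching computation trees, where safety means that every violation is settled by a prefix of finite depth.

The main result is that the theorem fails for CTL, and that no finite set of regular modalities repairs it. For every finite set of MSO-definable modalities that preserve safety, some CTL-definable safety language cannot be built from literals using conjunction, disjunction and those modalities. This remains true when all safety-preserving ω-regular path modalities are added. In particular, the syntactic safety fragments of CTL and CTL\* are both incomplete.

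We then prove that the linear-time theorem does extend to the universal and existential fragments ACTL, ACTL\*, ECTL and ECTL\*. Finally, we show that it is undecidable whether a CTL\* formula defining a safety language is equivalent to a syntactically safe CTL\* formula. All results have duals for co-safety.

## 1. Introduction

Temporal specifications are interpreted either over single executions, as in *Linear Temporal Logic* (LTL), or over the tree of all executions, as in CTL and CTL\* [CE81, EH86]. In both settings, *safety* languages are those whose violations can be recognized after finitely many steps. Their complements are the *co-safety* languages [AS85, MT01]. The finiteness of violations simplifies verification [KV01], so it is useful to have a syntax that guarantees safety and loses no expressive power.

For LTL such a syntax exists. Sistla [Sis94] observed that formulas in negation normal form that use only *tomorrow* and *release* define safety languages. Chang, Manna and Pnueli [CMP92] proved that they define all LTL-definable safety languages. Cimatti, Geatti, Gigante, Montanari and Tonetta [CGG+23] gave a self-contained proof and a matching first-order fragment, obtaining a version of Kamp's theorem for safety. Thus two safety-preserving modalities generate the entire safety fragment of LTL.

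The same syntactic restriction can be imposed on CTL and CTL\*, and over finitely branching trees it again guarantees safety. We ask whether it is still complete and, if not, whether another choice of modalities is. The answer has three parts.

In the first part, we prove that no finite choice of regular modalities is complete (Theorem 3.8 and Corollary 3.9). We allow any finite set of safety-preserving modalities definable in monadic second-order logic (MSO). We also allow all safety-preserving modalities that quantify over a path and test an ω-regular condition on it. Some safety language definable in plain CTL, with two proposition letters, is always missed. CTL itself has a finite basis, so the obstruction comes from the requirement that the modalities preserve safety.

The idea is that an eventuality placed on a side branch may be fulfilled arbitrarily late. A formula built from co-safety-preserving modalities can therefore exploit its fulfilment, but not its failure. We use such eventualities as *hints* about the value of a term. With negation, CTL reads the value from the hints. Without negation, the hints are ambiguous enough to be useless.

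In the second part, we show that the failure requires both path quantifiers. In ACTL, ACTL\*, ECTL and ECTL\*, semantic and syntactic safety coincide, and so do semantic and syntactic co-safety (Theorem 4.9). The linear-time theorem is a special case.

In the third part, we show that one cannot decide which CTL\*-definable safety languages have a syntactically safe CTL\* definition (Theorem 5.1).

Section 2 fixes notation and states the known results we use. Sections 3, 4 and 5 contain the three parts. Section 6 compares them with earlier work, and Section 7 lists open questions.

## 2. Preliminaries

Let $\Sigma$ be a finite set of proposition letters. A *tree* over $\Sigma$ is rooted, unordered and finitely branching. Its nodes are labelled by subsets of $\Sigma$, and every node has a child. We identify isomorphic trees. We write $t_x$ for the subtree at a node $x$, and $t|_h$ for the restriction of $t$ to depth at most $h$. Paths are infinite, and a path of a tree starts at the root unless stated otherwise. An infinite word is a tree in which every node has exactly one child. A *language* is a set of trees.

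**Definition 2.1 (Safety and co-safety [MT01]).** A language $\mathcal L$ is a *co-safety language* if every $t\in\mathcal L$ has an $h$ such that $u|_h=t|_h$ implies $u\in\mathcal L$. It is a *safety language* if its complement is a co-safety language. The two classes are denoted coSAFETY and SAFETY.

The same definition applies to sets of infinite words. A set of labelled trees or words is *monotone* if it is closed under adding proposition letters to labels. A word *dominates* another of the same length if its labels contain the corresponding labels of the other.

A *positive LTL formula* is built from $\top$, $\bot$ and unnegated letters using $\wedge$, $\vee$, $\mathsf X$ (*tomorrow*), $\mathsf U$ (*until*) and $\mathsf R$ (*release*). In negation normal form, CTL\* formulas are generated by

$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf E\alpha(\varphi_1,\dots,\varphi_k)\mid\mathsf A\alpha(\varphi_1,\dots,\varphi_k),$$

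where $\alpha$ is a positive LTL formula over $p_1,\dots,p_k$. The *argument labelling* of a tree $t$ puts $p_j$ at $x$ exactly when $t_x\models\varphi_j$. The formula $\mathsf E\alpha(\bar\varphi)$ (resp., $\mathsf A\alpha(\bar\varphi)$) holds if some (resp., every) path of the argument labelling satisfies $\alpha$.

In CTL, $\alpha$ is one of $\mathsf Xp_1$, $p_1\mathsf Up_2$ and $p_1\mathsf Rp_2$. Both logics are closed under negation, which we use freely, together with the abbreviations $\mathsf F$ and $\mathsf G$. The *universal* fragments ACTL and ACTL\* omit $\mathsf E$ from the grammar [GL94]. The *existential* fragments ECTL and ECTL\* omit $\mathsf A$. We write $[\![\mathsf L]\!]$ for the class of languages definable in a logic $\mathsf L$.

**Definition 2.2 (Syntactic fragments).** For each of these logics $\mathsf L$, Safety-$\mathsf L$ (resp., coSafety-$\mathsf L$) consists of the formulas in negation normal form that do not use $\mathsf U$ (resp., $\mathsf R$).

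A *homomorphism* $t\to u$ is a map that preserves the root, the labels and the child relation. If one exists, existential formulas true in $t$ are true in $u$, and universal formulas true in $u$ are true in $t$. We also use the standard facts that CTL\* translates into MSO, has the finite model property, and has a decidable equivalence problem [Eme90].

The logic $\mathrm{FO}^+$ consists of the negation-free first-order sentences over finite words, with atoms $x<y$, $x\le y$ and $p(x)$. It defines only monotone languages. We rely on three further results.

**Proposition 2.3 (Kuperberg and Moreau [KM24, Theorem 20]).** *Over nonempty finite words, $\mathrm{FO}^+$ has the same expressive power as positive LTL with both strong and weak tomorrow.*

**Proposition 2.4 (Kuperberg [Kup23]).** *Given a finite set $P$ and a regular language of finite words over $2^P$, it is undecidable whether the language is $\mathrm{FO}^+$-definable.*

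A *line* in $\mathbb Z_3^n$ is a triple $\ell(0),\ell(1),\ell(2)$ such that $\ell(b)$ equals $b$ on a fixed nonempty set of coordinates and does not depend on $b$ elsewhere.

**Proposition 2.5 (Hales and Jewett [HJ63]).** *For every $s\ge1$ there is an $n$ such that every colouring of $\mathbb Z_3^n$ with $s$ colours has a monochromatic line.*

## 3. Finitely many regular modalities do not capture CTL-definable safety languages

We work with co-safety, where witnesses are finite, and dualize at the end.

### 3.1 Modalities

**Definition 3.1 (Modalities).** A $k$-ary *modality* is a language $M$ over $p_1,\dots,p_k$. The formula $M(\varphi_1,\dots,\varphi_k)$ holds in a tree if its argument labelling belongs to $M$.

- $M$ *preserves co-safety* if, over every set of letters, $M(\bar\varphi)$ is a co-safety language whenever its arguments are. Preservation of safety is defined likewise.
- $M$ is *regular* if it is MSO-definable.
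- $M$ is a *regular path modality* if it is $\mathsf E\alpha$ or $\mathsf A\alpha$ for an ω-regular word language $\alpha$.

A *context* $C$ is a tree with one subtree replaced by a hole. Write $t\le_Mu$ if $C[t]\in M$ implies $C[u]\in M$ for every context $C$. The *index* of $M$ is the number of equivalence classes of this preorder. Regular modalities have finite index, by the usual composition property of MSO [She75]. Modalities need not be invariant under bisimulation.

**Lemma 3.2.** *A modality preserves co-safety if and only if it is a monotone co-safety language.*

*Proof.* (⇐) Suppose $t\models M(\bar\varphi)$. Membership of the argument labelling in $M$ is settled at some depth $h$. There are finitely many nodes down to depth $h$, and each argument true at one of them is settled by a finite prefix. Every tree sharing a sufficiently deep prefix with $t$ therefore has larger argument labels down to depth $h$. By monotonicity it satisfies $M(\bar\varphi)$.

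(⇒) Taking letters as arguments shows that $M$ is a co-safety language. Let $t\in M$, and let $t'$ be obtained by enlarging labels. Form one tree that records $t$ with letters $p_j$ and $t'$ with letters $p'_j$, and in which a further letter $e$ is false everywhere. Put $\varphi_j=p_j\vee(p'_j\wedge\mathsf{EF}e)$. The tree satisfies the co-safety formula $M(\bar\varphi)$. It still does after $e$ is made true at all sufficiently deep nodes. Its argument labelling is then $t'$, so $t'\in M$. ∎

If a positive formula $\alpha$ does not use $\mathsf R$, it defines a monotone co-safety set of words. Then $\mathsf E\alpha$ and, by König's lemma, $\mathsf A\alpha$ are monotone co-safety languages. Hence $[\![\text{coSafety-CTL}^*]\!]\subseteq\mathrm{coSAFETY}$.

**Definition 3.3.** For $s\ge1$, the formulas of coSafety-TL$_s$ are built from $\top$, $\bot$ and literals using $\wedge$, $\vee$, all co-safety-preserving regular path modalities, and all co-safety-preserving modalities of index at most $s$.

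Each of these logics contains coSafety-CTL\*.

### 3.2 A co-safety language definable in CTL

Fix $s$, and take $n$ from Proposition 2.5. The elements of $Q=\mathbb Z_3^n$ are called *values*. For $b\in\mathbb Z_3$ let $\bar b=(b,\dots,b)$, and for $q\in Q$ let $B(q)=q+\{0,1\}^n$. Then

$$q\in B(q),\qquad\text{and}\qquad q'\in B(q)\ \text{ and }\ q\in B(q')\ \text{ imply }\ q=q'.\tag{1}$$

We use the following *symbols*, for $b\in\mathbb Z_3$ and $1\le j\le n$. Each denotes a function from sets of values to values, equal to $\bar0$ where unspecified.

- $\kappa_b(\emptyset)=\bar b$.
- $\iota_j(\{q\})$ has $q_j$ in coordinate $j$ and $0$ elsewhere.
- $\pi_j(\{q\})=(q_j,\dots,q_j)$.
- $\sigma(V)$ is the sum of the elements of $V$.
- $\gamma(\{\bar1,\bar2\})=\bar0$, $\gamma(\{\bar0,\bar2\})=\bar1$ and $\gamma(\{\bar0,\bar1,\bar2\})=\bar2$.

A *term* is a finite unordered tree labelled by symbols. Its value is given by

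$$\mathrm{val}(f(g_1,\dots,g_l))=f(\{\mathrm{val}(g_1),\dots,\mathrm{val}(g_l)\}).$$

Let $\Sigma=\{\tau,m\}$. Identify the symbols and the values with pairwise distinct positive integers, and define

$$D_1(\chi)=\mathsf{EX}(\neg\tau\wedge m\wedge\mathsf{EX}\chi),\qquad D_{k+1}(\chi)=\mathsf{EX}(\neg\tau\wedge\neg m\wedge D_k(\chi)),$$

$$\mathit{Op}_f=\tau\wedge D_f(\top)\wedge\bigwedge_{f'\ne f}\neg D_{f'}(\top),\qquad \mathit{Op}=\bigvee_f\mathit{Op}_f,\qquad \mathit{Hint}_q=D_q(\mathsf{EF}m).$$

Here $f$ and $f'$ range over symbols. The formulas $\mathit{Op}_f$ are mutually exclusive and depend on a prefix of bounded depth. Each $\mathit{Hint}_q$ is a co-safety formula.

A node $x$ is *grounded* if it satisfies $\mathit{Op}\wedge\mathsf{AF}\neg\mathit{Op}$. By König's lemma, the nodes reachable from such an $x$ through $\mathit{Op}$-nodes form a finite tree. Labelling each of them by the symbol $f$ for which $\mathit{Op}_f$ holds gives the *term of $x$*. Its nodes $y$ are grounded and have values $\mathrm{val}(y)$.

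Let $\mathcal L_s$ consist of the trees with a grounded node $x$ such that:

1. every node $y$ in the term of $x$, including $x$, satisfies $\mathit{Hint}_{\mathrm{val}(y)}$;
2. $x$ satisfies $\mathit{Hint}_q$ for some $q\notin B(\mathrm{val}(x))$.

**Lemma 3.4.** $\mathcal L_s\in[\![\mathrm{CTL}]\!]\cap\mathrm{coSAFETY}$.

*Proof.* A finite prefix determines the term of a witness $x$ and settles the finitely many required hints. So $\mathcal L_s$ is a co-safety language. For definability, put

$$\mathit{Guess}_q=\mathit{Hint}_q\wedge\bigwedge_{q'\notin B(q)}\neg\mathit{Hint}_{q'},$$

$$\mathit{Comp}_q=\bigvee_{f(V)=q}\Big(\mathit{Op}_f\wedge\mathsf{AX}\big(\mathit{Op}\to\bigvee_{v\in V}\mathit{Guess}_v\big)\wedge\bigwedge_{v\in V}\mathsf{EX}(\mathit{Op}\wedge\mathit{Guess}_v)\Big),$$

$$\mathit{Ok}=\bigvee_q(\mathit{Comp}_q\wedge\mathit{Guess}_q),$$

$$\Phi_s=\mathsf{EF}\bigvee_q\Big(\mathit{Comp}_q\wedge\mathit{Hint}_q\wedge\neg\mathit{Guess}_q\wedge\mathsf{AX}\,\mathsf A(\mathit{Ok}\ \mathsf U\ \neg\mathit{Op})\Big).$$

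By (1), at most one formula $\mathit{Guess}_q$ holds at any node. Suppose $y$ is grounded and each of its $\mathit{Op}$-children $z$ satisfies $\mathit{Guess}_{\mathrm{val}(z)}$. Then $\mathit{Comp}_q$ holds at $y$ exactly for $q=\mathrm{val}(y)$. By induction on height, all nodes of a term satisfy $\mathit{Ok}$ if and only if each of its nodes $y$ satisfies $\mathit{Guess}_{\mathrm{val}(y)}$.

Thus $\Phi_s$ asserts that there is a grounded $x$ satisfying $\mathit{Hint}_{\mathrm{val}(x)}\wedge\neg\mathit{Guess}_{\mathrm{val}(x)}$, such that every other node $y$ of its term satisfies $\mathit{Guess}_{\mathrm{val}(y)}$. Such an $x$ satisfies conditions 1 and 2.

Conversely, choose a node $x$ satisfying conditions 1 and 2 whose term has least height. Every other node $y$ of that term satisfies condition 1, and hence fails condition 2. So it satisfies $\mathit{Guess}_{\mathrm{val}(y)}$, and $\Phi_s$ holds. ∎

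### 3.3 Preorders induced by a formula

Fix a formula $\varphi$ of coSafety-TL$_s$ over $\Sigma$. List its subformulas that begin with a modality as $\psi_1,\dots,\psi_r$, with inner ones first. Let $M_i$ be the outer modality of $\psi_i$, and let $\lambda_i(t)$ be the argument labelling of $t$ for $\psi_i$. We associate a preorder $\le_i$ with $M_i$.

Suppose $M_i$ is a regular path modality $\mathsf E\alpha$ or $\mathsf A\alpha$. Restricting Lemma 3.2 to words shows that $\alpha$ is monotone and co-safety. Write $w\le_\alpha w'$ if $vw\in\alpha$ implies $vw'\in\alpha$ for every finite word $v$. Define $t\le_iu$ by two conditions on the words read along paths:

- (*forth*) each path word of $t$ is $\le_\alpha$ some path word of $u$;
- (*back*) each path word of $u$ is $\ge_\alpha$ some path word of $t$.

Otherwise $M_i$ has index at most $s$, and we let $\le_i$ be $\le_{M_i}$.

In both cases the following hold.

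- **(O1)** If $t\le_iu$ and $t\in M_i$, then $u\in M_i$.
- **(O2)** If the root label of $t$ is contained in that of $u$, and their immediate subtrees can be matched bijectively by $\le_i$, then $t\le_iu$.
- **(O3)** For each infinite word $w$ there is an $h$ such that $w\le_iw'$ whenever the first $h$ labels of the word $w'$ contain those of $w$.

Property (O1) is immediate. For (O2) with $\le_{M_i}$, replace the subtrees one at a time and then use monotonicity at the root. For a path modality, use that $a\subseteq a'$ and $w\le_\alpha w'$ imply $aw\le_\alpha a'w'$.

For (O3), there are only finitely many sets $\{w':C[w']\in M_i\}$ in the finite-index case, and finitely many sets $\{w':vw'\in\alpha\}$ in the path case. Each is monotone and co-safety. The words above $w$ form the intersection of those that contain $w$.

For trees over $\Sigma$, write $t\preceq_iu$ if their root labels are equal and $\lambda_j(t)\le_j\lambda_j(u)$ for all $j\le i$. Let $z_\infty$ be the word $\emptyset^\omega$, and let $z_N=\emptyset^N\{m\}\emptyset^\omega$.

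**Lemma 3.5.**

1. *If $t\preceq_iu$ with $i<r$, the root label of $\lambda_{i+1}(t)$ is contained in that of $\lambda_{i+1}(u)$. If $t\preceq_ru$ and $t\models\varphi$, then $u\models\varphi$.*
2. *If $t$ and $u$ have the same root label and their immediate subtrees can be matched bijectively by $\preceq_i$, then $t\preceq_iu$.*
3. *For all large $N$, $z_\infty\preceq_rz_N$.*

*Proof.* (1) By (O1), $\preceq_i$ preserves every positive Boolean combination of literals and $\psi_1,\dots,\psi_i$.

(2) Use induction on $i$. For $i>0$, the induction hypothesis gives $t\preceq_{i-1}u$. By (1), we may apply (O2) to $\lambda_i(t)$ and $\lambda_i(u)$.

(3) We show by induction on $i$ that $z_\infty\preceq_iz_N$ for all large $N$. For $i=0$, any $N\ge1$ works. For $i>0$, take $h$ from (O3) for the constant word $\lambda_i(z_\infty)$. When $N$ is large, each of $z_N,\dots,z_{N-h+1}$ is $\succeq_{i-1}z_\infty$. By (1), the first $h$ labels of $\lambda_i(z_N)$ contain those of $\lambda_i(z_\infty)$. ∎

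Fix such an $N$. For a word $z$, the *tooth* $d_k(z)$ is the word $\emptyset^{k-1}\{m\}z$. By Lemma 3.5(2),

$$d_k(z_\infty)\preceq_rd_k(z_N).\tag{2}$$

Consider a term with a set of values, called *hints*, assigned to each node. We encode it as a tree over $\Sigma$. A term node with symbol $f$ receives the label $\{\tau\}$. Besides the encodings of its subterms, it receives the following teeth as immediate subtrees:

- the tooth $d_f(z_\infty)$;
- for each $q\in Q$, the tooth $d_q(z_N)$ if $q$ is a hint, and $d_q(z_\infty)$ otherwise.

The grounded nodes of the encoding are exactly the term nodes. At each of them, $\mathit{Op}_f$ and $\mathit{Hint}_q$ have their intended meanings.

Let $\mathrm{lo}(g)$ encode the term $g$ with hints $\{\mathrm{val}(y)\}$ at each node $y$. Let $\mathrm{hi}(g)$ encode it with hints $B(\mathrm{val}(y))$. Write $g\lhd_ig'$ for $\mathrm{lo}(g)\preceq_i\mathrm{hi}(g')$. Lemma 3.5(2) and (2) give two rules.

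- **(R1)** Let $g=f(g_1,\dots,g_l)$ and $g'=f(g'_1,\dots,g'_l)$. If $g_j\lhd_ig'_j$ for all $j$ and $\mathrm{val}(g)\in B(\mathrm{val}(g'))$, then $g\lhd_ig'$.
- **(R2)** Every term satisfies $g\lhd_rg$, and hence $g\lhd_ig$ for all $i$.

The second follows from the first by induction on $g$.

### 3.4 The inexpressibility argument

An *$i$-triangle* is a triple of terms $(g_b)_{b\in\mathbb Z_3}$ with $\mathrm{val}(g_b)=\bar b$ and $g_{b+1}\lhd_ig_b$ for all $b$. In an $i$-triangle, $g_a\lhd_ig_b$ whenever $a-b\in\{0,1\}$. The terms $\kappa_0,\kappa_1,\kappa_2$ form a $0$-triangle. The next two lemmas raise the level of a triangle by one.

**Lemma 3.6.** *If an $i$-triangle exists and $M_{i+1}$ is not a regular path modality, then an $(i+1)$-triangle exists.*

*Proof.* For $q\in Q$, let

$$e_q=\sigma\big(\iota_1(g_{q_1}),\dots,\iota_n(g_{q_n})\big).$$

This term has value $q$. By (R1), $e_q\lhd_ie_{q'}$ whenever $q\in B(q')$.

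Colour $q$ by the $\le_{i+1}$-equivalence class of $\lambda_{i+1}(\mathrm{lo}(e_q))$. There are at most $s$ colours, so there is a monochromatic line $\ell$. For every $b\in\mathbb Z_3$ we have $\ell(b+1)\in B(\ell(b))$, and hence $e_{\ell(b+1)}\lhd_ie_{\ell(b)}$. Moreover,

$$\lambda_{i+1}(\mathrm{lo}(e_{\ell(b+1)}))\ \le_{i+1}\ \lambda_{i+1}(\mathrm{lo}(e_{\ell(b)}))\ \le_{i+1}\ \lambda_{i+1}(\mathrm{hi}(e_{\ell(b)})).$$

The first step holds because the colours agree, and the second by (R2). Therefore $e_{\ell(b+1)}\lhd_{i+1}e_{\ell(b)}$.

Choose a coordinate $j$ on which the line varies. By (R1), the terms $\pi_j(e_{\ell(b)})$ form an $(i+1)$-triangle. ∎

**Lemma 3.7.** *If an $i$-triangle exists and $M_{i+1}$ is a regular path modality, then an $(i+1)$-triangle exists.*

*Proof.* Put $g^0_b=g_b$ and

$$g_0^{h+1}=\gamma(g_1^h,g_1^h,g_2^h),\qquad g_1^{h+1}=\gamma(g_2^h,g_2^h,g_0^h),\qquad g_2^{h+1}=\gamma(g_0^h,g_1^h,g_2^h).$$

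Then $\mathrm{val}(g_b^h)=\bar b$. Each triple $(g_b^h)_b$ is an $i$-triangle. This follows by induction on $h$ from (R1), since the indices of the subterms can be matched with differences in $\{0,1\}$:

$$(2,2,0)-(1,1,2)=(1,1,1),\quad(0,2,1)-(2,2,0)=(1,0,1),\quad(1,1,2)-(0,1,2)=(1,0,0).$$

Say that $(a,b)$ satisfies *forth* (resp., *back*) *at level $h$* if that condition holds between $\lambda_{i+1}(\mathrm{lo}(g_a^h))$ and $\lambda_{i+1}(\mathrm{hi}(g_b^h))$. By (R2), the pairs $(b,b)$ satisfy both conditions at every level.

Consider a pair $(b+1,b)$ at level $h+1$. The first root label is contained in the second, by Lemma 3.5(1). Paths entering teeth are matched in both directions, by (2). It remains to match paths entering subterms. The sets of subterm indices are

$$S_0=\{1,2\},\qquad S_1=\{0,2\},\qquad S_2=\{0,1,2\}.$$

An index common to $S_{b+1}$ and $S_b$ is matched with itself. For *forth* we must also match the indices in $S_{b+1}\setminus S_b$, and for *back* those in $S_b\setminus S_{b+1}$. In the table, each row uses at most the preceding row for the same condition, one level lower.

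| Condition | Pair | Remaining index | Matched using | Holds from level |
|---|---|---|---|---|
| forth | $(0,2)$ | none | | 1 |
| forth | $(1,0)$ | $0\in S_1$ | $(0,2)$ | 2 |
| forth | $(2,1)$ | $1\in S_2$ | $(1,0)$ | 3 |
| back | $(2,1)$ | none | | 1 |
| back | $(1,0)$ | $1\in S_0$ | $(2,1)$ | 2 |
| back | $(0,2)$ | $0\in S_2$ | $(1,0)$ | 3 |

At level 3 all three pairs satisfy both conditions. Hence $(g_b^3)_b$ is an $(i+1)$-triangle. ∎

The main theorem now follows.

**Theorem 3.8.** *For every $s\ge1$, the CTL formula $\Phi_s$ defines a co-safety language over two letters and is equivalent to no formula of coSafety-TL$_s$. This holds even if equivalence is required only over unfoldings of finite Kripke structures.*

*Proof.* The first assertion is Lemma 3.4. Let $\varphi$ belong to coSafety-TL$_s$. By Lemmas 3.6 and 3.7, it has an $r$-triangle $(g_b)_b$.

Let $t^-=\mathrm{hi}(\pi_1(g_0))$. Obtain $t^+$ from $\mathrm{lo}(\pi_1(g_1))$ by changing the hints of the root to $B(\bar0)$. The roots of these trees have the same label and the same teeth, and $\mathrm{lo}(g_1)\preceq_r\mathrm{hi}(g_0)$. By Lemma 3.5, $t^+\models\varphi$ implies $t^-\models\varphi$.

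No node of $t^-$ satisfies condition 2 in the definition of $\mathcal L_s$, so $t^-\notin\mathcal L_s$. The root of $t^+$ has value $\bar1$, and its hints include both $\bar1$ and $\bar0\notin B(\bar1)$. Every other term node has its own value as a hint. Hence $t^+\in\mathcal L_s$.

Thus $\varphi$ and $\Phi_s$ disagree on $t^+$ or $t^-$. Both trees are unfoldings of finite Kripke structures. ∎

**Corollary 3.9.**

1. *For every finite set $\mathcal B$ of regular safety-preserving modalities, some CTL formula over two letters defines a safety language that cannot be built from $\top$, $\bot$ and literals using $\wedge$, $\vee$, $\mathcal B$ and the safety-preserving regular path modalities.*
2. *$[\![\mathrm{CTL}]\!]\cap\mathrm{SAFETY}\not\subseteq[\![\text{Safety-CTL}^*]\!]$. In particular, neither Safety-CTL nor Safety-CTL\* captures the safety languages of its parent logic.*

*Proof.* The dual of $M$ is $\neg M(\neg p_1,\dots,\neg p_k)$. Dualization exchanges the two preservation properties, keeps the index, and maps regular path modalities to regular path modalities. For (1), take $\neg\Phi_s$ with $s$ bounding the indices in $\mathcal B$. For (2), take $\neg\Phi_1$. ∎

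## 4. The (co-)safety fragments of universal and existential logics

In this section we prove completeness for logics with one kind of path quantifier. By duality, it suffices to treat co-safety for each of the four logics.

### 4.1 Positive formulas over words

Let $P$ be a finite set of letters and $A=2^P$. For a positive LTL formula $\alpha$ and $z\in A^\omega$, put $\alpha/z=\{v\in A^+:vz\models\alpha\}$.

**Lemma 4.1.** *For fixed $\alpha$, there are finitely many languages $\alpha/z$, and each is $\mathrm{FO}^+$-definable.*

*Proof.* Translate $\alpha$ recursively into a formula over finite words.

- A subformula $\mathsf X\chi$ becomes a weak tomorrow if $z\models\chi$, and a strong tomorrow otherwise.
- A subformula $\chi_1\mathsf U\chi_2$ gains the disjunct $\mathsf G\chi_1$ if $z$ satisfies it.
- A subformula $\chi_1\mathsf R\chi_2$ becomes $\chi_2\mathsf U(\chi_1\wedge\chi_2)$ if $z$ does not satisfy it.

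The result is positive and defines $\alpha/z$. It depends only on which subformulas hold in $z$. Now apply Proposition 2.3. ∎

**Lemma 4.2.** *If $K\subseteq A^+$ is $\mathrm{FO}^+$-definable, then $KA^\omega$ is defined by a positive LTL formula without $\mathsf R$.*

*Proof.* Relativizing quantifiers to a prefix shows that $KA^*$ is $\mathrm{FO}^+$-definable. Let $\beta$ define it as in Proposition 2.3.

Since LTL defines only aperiodic languages [DG08], the truth of any formula on $v\emptyset^l$ is eventually constant in $l$. For each subformula $\chi$ of $\beta$, we construct a positive $\chi'$ without $\mathsf R$ such that, for all $v\in A^*$,

$$v\emptyset^\omega\models\chi'\quad\iff\quad v\emptyset^l\models\chi\text{ for all large }l.\tag{3}$$

If $\emptyset^l\models\chi$ for all large $l$, let $\chi'=\top$. Then (3) follows from monotonicity. Otherwise, keep letters and $\bot$, translate $\wedge$, $\vee$ and $\mathsf U$ recursively, translate both tomorrow operators to $\mathsf X$, and put

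$$(\chi_1\mathsf R\chi_2)'=\chi_2'\,\mathsf U\,(\chi_1'\wedge\chi_2').$$

We verify (3) in this case by induction on $\chi$, and then on $|v|$. Letters and Boolean connectives are immediate, so let $\chi$ be temporal.

For empty $v$, the right side is false. If the left side were true, then $\emptyset^\omega$ would satisfy $\chi_1'$, $\chi_2'$ or $\chi_1'\wedge\chi_2'$, in the tomorrow, until and release cases respectively. By induction, $\emptyset^l$ would satisfy $\chi$ for all large $l$, a contradiction.

For nonempty $v$, the tomorrow case is immediate. In the other two cases, $\chi$ and $\chi'$ obey the same expansion law at the first position. This law is $\chi_2\vee(\chi_1\wedge\mathsf X\chi)$ for until and $\chi_2\wedge(\chi_1\vee\mathsf X\chi)$ for release. The induction hypotheses then give (3).

Finally, $\beta'$ is monotone and co-safety. So $w\models\beta'$ exactly when $v\emptyset^\omega\models\beta'$ for some prefix $v$ of $w$. By (3) and the monotonicity of $K$, this is equivalent to $w\in KA^\omega$. ∎

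Finite intersections preserve $\mathrm{FO}^+$-definability, so the two lemmas give the following.

**Corollary 4.3.** *For every positive $\alpha$ and nonempty $\Lambda\subseteq A$, there is a positive formula $\alpha^\Lambda$ without $\mathsf R$ such that $w\models\alpha^\Lambda$ exactly when some nonempty prefix $v$ of $w$ has $vz\models\alpha$ for all $z\in\Lambda^\omega$.*

### 4.2 Universal formulas

**Lemma 4.4.** *For $\mathsf L\in\{\mathrm{ACTL},\mathrm{ACTL}^*\}$, we have $[\![\mathsf L]\!]\cap\mathrm{coSAFETY}\subseteq[\![\text{coSafety-}\mathsf L]\!]$.*

*Proof.* For $a\subseteq\Sigma$, let $c_a$ be the tree with root label $a$ in which every node has exactly one child of each label. Every tree with root label $a$ maps homomorphically to $c_a$. Obtain $t[h]$ from $t$ by replacing each subtree at depth $h$ with the $c_a$ that has the same root label. There are homomorphisms $t\to t[h+1]\to t[h]$.

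For each universal $\psi$, we construct a syntactically co-safe universal formula $\psi^\circ$ such that

$$t\models\psi^\circ\quad\iff\quad t[h]\models\psi\text{ for some }h\text{ (equivalently, for all large }h).\tag{4}$$

This suffices. If $\psi$ is a co-safety formula, then $t\models\psi$ implies the right side of (4), and the homomorphism $t\to t[h]$ gives the converse.

Constants and literals are unchanged, and Boolean connectives are translated recursively. Let $\psi=\mathsf A\alpha(\bar\psi)$. Let $\Lambda$ be the set of argument labels at the roots of the trees $c_a$, and put $\psi^\circ=\mathsf A\alpha^\Lambda(\bar\psi^\circ)$.

Suppose $t[h]\models\psi$, and take a path of $t$. Let $v$ be the argument labels, in $t[h]$, of its first $h+1$ nodes. These nodes can be continued in $t[h]$ by any sequence of labels, so $vz\models\alpha$ for all $z\in\Lambda^\omega$. By induction, the $\bar\psi^\circ$-labels of these nodes in $t$ dominate $v$. Hence the path satisfies $\alpha^\Lambda$.

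Conversely, suppose $t\models\psi^\circ$. By König's lemma, the prefixes witnessing $\alpha^\Lambda$ can be chosen within some depth $d$. Choose $h\ge d$ so large that, down to depth $d$, the $\bar\psi$-labels in $t[h]$ contain the $\bar\psi^\circ$-labels in $t$. Every path of $t[h]$ then begins with a word dominating one of these prefixes. Each later label contains a member of $\Lambda$, because the subtree there maps to some $c_a$. By monotonicity, the path satisfies $\alpha$. This proves (4).

For ACTL, we compute $\alpha^\Lambda$ directly.

| $\alpha$ | If every member of $\Lambda$ contains $q$ | Otherwise |
|---|---|---|
| $\mathsf Xq$ | $\top$ | $\mathsf Xq$ |
| $p\,\mathsf U\,q$ | $p\vee q$ | $p\,\mathsf U\,q$ |
| $p\,\mathsf R\,q$ | $q$ | $q\,\mathsf U\,(p\wedge q)$ |

In every case $\psi^\circ$ can be written in coSafety-ACTL. ∎

### 4.3 Existential formulas

This case is the dual of safety for ACTL and ACTL\*. No single completion of a prefix plays the role of $t[h]$, so we use a preorder instead. Throughout the subsection, fix an ECTL\* formula $\varphi$ that defines a co-safety language.

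To *glue* a tree at a node with the same label is to identify its root with that node. A *gluing context* $C$ is a tree with a distinguished node, which is allowed to have no children. The tree $C[t]$ is obtained by gluing $t$ there. Write $t\sqsubseteq u$ if $t$ and $u$ have the same root label and $C[t]\models\varphi$ implies $C[u]\models\varphi$ for every gluing context that fits this label.

By composition for MSO, $\sqsubseteq$ has finitely many equivalence classes. It also has the following properties.

- **(P1)** If $t\to u$, then $t\sqsubseteq u$.
- **(P2)** If $t\sqsubseteq u$, then $C[t]\sqsubseteq C[u]$.
- **(P3)** For every $t$, the set $\{u:t\sqsubseteq u\}$ is a co-safety language.

Property (P1) holds because $\varphi$ is existential, and (P2) because contexts compose. The set in (P3) is an intersection of finitely many co-safety languages $\{u:C[u]\models\varphi\}$, each restricted to the root label of $t$.

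A *comb* consists of a path $x_0x_1\cdots$, its *spine*, with finitely many trees glued at each $x_i$. An existential formula true in a tree glued at $x_i$ is also true at $x_i$ in the comb.

**Lemma 4.5.** *Let $y_0y_1\cdots$ be a path of $u$. Let $c$ be a comb whose spine has the same labels, and suppose every tree glued at $x_i$ is $\sqsubseteq u_{y_i}$. Then $c\sqsubseteq u$.*

*Proof.* Obtain $c^h$ from $c$ by replacing every tree glued at $x_i$, for $i\ge h$, with a copy of $u_{y_i}$. Then $c^h|_h=c|_h$, so (P3) gives $c\sqsubseteq c^h$ for some $h$. Finitely many applications of (P2) give $c^h\sqsubseteq c^0$. Finally, $c^0\to u$, and (P1) applies. ∎

**Lemma 4.6.** *If $\varphi$ belongs to ECTL, it is equivalent to a formula of coSafety-ECTL.*

*Proof.* Replace each $\mathsf E(\chi_1\mathsf R\chi_2)$ by $\mathsf{EG}\chi_2\vee\mathsf E(\chi_2\mathsf U(\chi_1\wedge\chi_2))$. For each subformula $\psi$, we construct $\psi^\circ$ in coSafety-ECTL such that $\psi$ implies $\psi^\circ$, and every model $u$ of $\psi^\circ$ has a model $t\sqsubseteq u$ of $\psi$. For $\psi=\varphi$, the trivial context then gives $\varphi^\circ\equiv\varphi$.

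Keep constants and literals, and translate $\vee$, $\wedge$, $\mathsf{EX}$ and $\mathsf{EU}$ recursively. Constants, literals and disjunctions are immediate. In the other three cases, take a witnessing path of $u$, or any path for $\wedge$. At the relevant positions, glue the smaller models supplied by induction. The resulting comb satisfies $\psi$, and is $\sqsubseteq u$ by Lemma 4.5.

Let $\psi=\mathsf{EG}\chi$. Choose models $t_1,\dots,t_l$ of $\chi$, one from each equivalence class that contains a model. For $\rho\in\{1,\dots,l\}^\omega$, let $c_\rho$ be the comb with $t_{\rho_i}$ glued at $x_i$. It satisfies $\psi$. By (P3), there is an $h_\rho$ such that $c_\rho\sqsubseteq c$ whenever $c|_{h_\rho}=c_\rho|_{h_\rho}$.

By compactness, finitely many of the prefixes $\rho_0\cdots\rho_{h_\rho}$ cover $\{1,\dots,l\}^\omega$. Let $h$ bound the corresponding numbers $h_\rho$, and put

$$\psi^\circ=\chi^\circ\wedge\mathsf{EX}(\chi^\circ\wedge\mathsf{EX}(\cdots\chi^\circ)),$$

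with $h$ nested occurrences of $\mathsf{EX}$. Clearly $\psi$ implies $\psi^\circ$.

If $u\models\psi^\circ$, each of the first $h+1$ nodes of a witnessing path has some $t_j$ that is $\sqsubseteq$ its subtree. Gluing these trees gives a comb $c\sqsubseteq u$. It agrees with one of the selected $c_\rho$ down to depth $h_\rho$, so $c_\rho\sqsubseteq c\sqsubseteq u$. ∎

For ECTL\* we describe combs by words. Given a finite family $(t_j)_{j\in J}$ of trees, regard the literals over $\Sigma$ and the elements of $J$ as proposition letters. Let $\Gamma_J$ be the alphabet whose members consist of the literals true in some label $a$, together with any set of indices $j$ for which $t_j$ has root label $a$. A word $w\in\Gamma_J^\omega$ describes a comb $\mathrm{comb}(w)$, in which $t_j$ is glued at $x_i$ when $j\in w_i$.

**Lemma 4.7.** *For every tree $t$, some positive LTL formula without $\mathsf R$ holds in $w\in\Gamma_J^\omega$ exactly when $t\sqsubseteq\mathrm{comb}(w)$.*

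*Proof.* We first show that, for every ECTL\* formula $\psi$, a positive LTL formula $\psi^J$ expresses $\mathrm{comb}(w)\models\psi$. Only the case $\psi=\mathsf E\alpha(\bar\psi)$ needs an argument.

A path either stays on the spine or leaves it through a glued tree $t_j$. Let $Z_j$ be the set of argument words along paths of $t_j$ that start at a child of its root. This set does not depend on $w$. Let $K_j$ consist of the finite words whose last label contains $j$ and whose argument part belongs to $\alpha/z$ for some $z\in Z_j$. By Lemmas 4.1 and 4.2, a positive formula $\beta_j$ says that some prefix belongs to $K_j$. We obtain $\psi^J$ by substituting $\bar\psi^J$ into $\alpha\vee\bigvee_j\beta_j$.

Now fix a gluing context $C$. The tree $C[\mathrm{comb}(w)]$ is itself a comb, whose spine starts with the path to the distinguished node of $C$. The remaining parts of $C$ contribute finitely many new glued trees. The describing word consists of a fixed prefix followed by $w$, with at most one new index added to the first label of $w$.

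Apply the preceding construction to $\varphi$ and this larger family. Unfold the temporal operators through the fixed prefix and the first position of $w$. Then replace the letters whose truth is known by constants. This gives a positive formula in $w$ expressing $C[\mathrm{comb}(w)]\models\varphi$. A finite conjunction of such formulas, together with a test of the root label, gives a positive $\delta$ expressing $t\sqsubseteq\mathrm{comb}(w)$.

By (P3), $\delta$ defines a co-safety subset of $\Gamma_J^\omega$. Let $\Lambda$ consist of the members of $\Gamma_J$ that contain no index. Every word over $\Gamma_J$ dominates a word over $\Lambda$. Hence $\delta$ and the formula $\delta^\Lambda$ of Corollary 4.3 agree on $\Gamma_J^\omega$. ∎

**Lemma 4.8.** *The formula $\varphi$ is equivalent to a formula of coSafety-ECTL\*.*

*Proof.* We show that every ECTL\* formula $\psi$ beginning with $\mathsf E$ has a finite set of pairs $(\theta,t)$, with $\theta$ in coSafety-ECTL\* and $t$ a tree, such that:

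- (a) each $t$ satisfies $\psi$;
- (b) $u\models\theta$ implies $t\sqsubseteq u$;
- (c) $\psi$ implies the disjunction of the formulas $\theta$.

Applying this to $\mathsf E\varphi\equiv\varphi$ shows that $\varphi$ is equivalent to that disjunction.

Use induction on the nesting depth of $\mathsf E$. Write $\psi=\mathsf E\alpha$, where $\alpha$ is positive in literals and in formulas $\psi_1,\dots,\psi_k$ that begin with $\mathsf E$ and have smaller depth. Let $(\theta_j,t_j)_{j\in J}$ collect the pairs for all these formulas.

For a path $\eta$ of a tree $u$, let $w_\eta$ record at each node the true literals and the indices $j$ for which $\theta_j$ holds. By (b) for the inner formulas, $w_\eta\in\Gamma_J^\omega$, and Lemma 4.5 gives

$$\mathrm{comb}(w_\eta)\sqsubseteq u.\tag{5}$$

By (a) and (c) for the inner formulas, every $\psi_l$ true at a node of $\eta$ is true at the corresponding spine node. Consequently, if $\eta$ witnesses $u\models\psi$, then $\mathrm{comb}(w_\eta)\models\psi$.

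Choose one model $t$ of $\psi$ from each equivalence class that contains a model. Let $\beta_t$ be the formula of Lemma 4.7 for $t$. Let $\theta_t$ be $\mathsf E\beta_t$, with each index $j$ replaced by $\theta_j$. We check the three conditions for the pairs $(\theta_t,t)$.

Condition (a) holds by choice. If $u\models\theta_t$, then $t\sqsubseteq\mathrm{comb}(w_\eta)$ for some $\eta$, and (5) gives (b). If $\eta$ witnesses $u\models\psi$, then $\mathrm{comb}(w_\eta)$ is equivalent to a chosen $t$. So $w_\eta\models\beta_t$ and $u\models\theta_t$, which gives (c). ∎

Lemmas 3.2, 4.4, 4.6 and 4.8, together with duality, prove the main result of the section.

**Theorem 4.9.** *For $\mathsf L\in\{\mathrm{ACTL},\mathrm{ACTL}^*,\mathrm{ECTL},\mathrm{ECTL}^*\}$,*

$$[\![\text{Safety-}\mathsf L]\!]=[\![\mathsf L]\!]\cap\mathrm{SAFETY}\qquad\text{and}\qquad[\![\text{coSafety-}\mathsf L]\!]=[\![\mathsf L]\!]\cap\mathrm{coSAFETY}.$$

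The translations are computable, since one can enumerate candidates and test equivalence. To recover the linear-time theorem, apply Theorem 4.9 to $\mathsf A\alpha$ for an LTL formula $\alpha$ defining a safety language, and erase the path quantifiers from the result.

## 5. Membership in Safety-CTL\* is undecidable

We now transfer Proposition 2.4 to safety, using the teeth of Section 3.

**Theorem 5.1.** *It is undecidable whether a CTL\* formula over two letters, known to define a safety language, is equivalent to a formula of Safety-CTL\*.*

*Proof.* We prove the dual statement. Let $K$ be a regular language over $2^P$. We may assume that $P$ is a nonempty set of positive integers. We may also discard the empty word, since $\mathrm{FO}^+$ can test for it. Monotonicity and first-order definability of $K$ are decidable [Kup23, DG08], and both are necessary for $\mathrm{FO}^+$-definability. So we assume that both hold.

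Put $\mathit{Hint}_p=D_p(\mathsf{EF}m)$ for $p\in P$. Let $\Psi_K$ say that some finite path from the root:

- consists of $\tau$-nodes;
- ends at a node satisfying $\mathsf{AX}\neg\tau$;
- spells a word of $K$ when each node is labelled by the $p$ for which $\mathit{Hint}_p$ holds.

By Kamp's theorem [Kam68, DG08], we can compute such a CTL\* formula. It defines a co-safety language because $K$ is monotone. If $K$ is $\mathrm{FO}^+$-definable, Lemma 4.2 gives an equivalent formula of coSafety-CTL\*.

Conversely, suppose $\Psi_K\equiv\varphi$ with $\varphi$ in coSafety-CTL\*. Choose $N$ for $\varphi$ by Lemma 3.5. For a nonempty finite word $v$, let $t(v)$ have a finite spine of $|v|$ nodes labelled $\{\tau\}$. For each $p\in P$, the $i$-th spine node has the tooth $d_p(z_N)$ if $p\in v_i$, and $d_p(z_\infty)$ otherwise. Then $t(v)\models\varphi$ exactly when $v\in K$.

For each state subformula $\psi$ of $\varphi$, we construct an $\mathrm{FO}^+$ formula $\psi^*(x)$ that holds in $v$ exactly when $\psi$ holds at spine node $x$. Literals are constant on the spine, and Boolean connectives are immediate.

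Let $\psi$ be $\mathsf E\alpha(\bar\psi)$ or $\mathsf A\alpha(\bar\psi)$. Every path from $x$ follows the spine to some $y\ge x$ and then enters a tooth $p$. Let $w_p^0$ and $w_p^1$ be the argument words of $d_p(z_\infty)$ and $d_p(z_N)$. By (2), $\alpha/w_p^0\subseteq\alpha/w_p^1$.

By Lemma 4.1, relativization and induction, there is an $\mathrm{FO}^+$ formula $\xi_p^b(x,y)$ saying that the argument labels on $[x,y]$ form a word of $\alpha/w_p^b$. The inclusion above shows that the path satisfies $\alpha$ exactly when

$$\xi_p(x,y):=\xi_p^0(x,y)\vee\big(p(y)\wedge\xi_p^1(x,y)\big)$$

holds. For $\mathsf E$, take $\psi^*(x)=\exists y\,(x\le y\wedge\bigvee_p\xi_p(x,y))$. For $\mathsf A$, take $\psi^*(x)=\forall y\,(y<x\vee\bigwedge_p\xi_p(x,y))$.

Evaluating $\varphi^*$ at the first position defines $K$ in $\mathrm{FO}^+$. Thus $\Psi_K$ has a coSafety-CTL\* equivalent if and only if $K$ is $\mathrm{FO}^+$-definable, and Proposition 2.4 applies. ∎

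Since equivalence of CTL\* formulas is decidable, we also obtain the following.

**Corollary 5.2.** *Among CTL\* formulas that have a Safety-CTL\* equivalent, the size of the smallest such equivalent is not bounded by any computable function of the size of the formula.*

## 6. Comparison with related results

**Safety in branching time.** Definition 2.1 is the finite-depth notion of safety of Manolios and Trefler [MT01], restricted to finitely branching trees. Bouajjani *et al.* [BFG+91] characterize regular safety properties, for a simulation-based notion of safety, by tree automata and a branching-time logic. Katoen, Song and Zhang [KSZ14] give a syntactic characterization of safety for PCTL over Markov chains, which is a different logic and class of models. Benerecetti *et al.* [BDM+26] use safety and co-safety path formulas in a fragment of CTL\* that characterizes first-order logic over infinite trees. That fragment is closed under negation, so it is not a safety fragment. We know of no earlier completeness or incompleteness theorem for the six logics studied here.

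**Finite bases.** Rabinovich and Maoz [RM01] proved that CTL\* has no finite basis. Corollary 3.9 concerns a different obstruction. Its witnesses lie in the finitely based logic CTL, and infinitely many path modalities may be added to the proposed basis.

**Monotone and positive formulas.** Ajtai and Gurevich [AG87] separated monotone from positive first-order formulas over finite structures, and Kuperberg [Kup23] did so over words. Our sets $B(q)$ are inspired by the overlapping letters $\{a,b\}$, $\{b,c\}$, $\{c,a\}$ in his example. The undecidability in Theorem 5.1 comes from his theorem. An example on words does not yield Theorem 3.8, because any monotone regular language of finite words can be tested by one of the permitted path modalities. This is why we evaluate branching terms. Lemma 3.7 is related to the known inability of path-based logics to evaluate Boolean expressions; see [BSW12].

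## 7. Conclusions

Over finitely branching trees, the syntactic characterization of safety extends from LTL to the universal and existential fragments of CTL and CTL\*. It fails once both path quantifiers are available. No finite set of regular safety-preserving modalities restores it, even together with all safety-preserving regular path modalities. For CTL\*, the existence of a syntactically safe equivalent is undecidable.

Several questions remain. We do not know whether Theorem 5.1 holds when the input is a CTL formula. We have given no size bounds for the translations of Theorem 4.9. Finally, Theorem 3.8 covers logics generated by future modalities that individually preserve co-safety. It does not address past operators, fixed-point binders, or grammars that ensure safety through a global condition on the formula.
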